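\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Quadratic Convergence of a Negative Curvature Method\\ on Degenerate Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldfarb, Mu, Wright and Zhou proved that a curvilinear search drives the gradient and the negative curvature of an equality-constrained program to zero. We add an extrapolation step to their method. The new method keeps their guarantee. If the data are also subanalytic (for example polynomial or real analytic) and a sublevel set is bounded, its whole sequence of iterates converges R-quadratically to a second-order critical point, with a bounded number of gradient and Hessian evaluations per iteration. Accuracy $\epsilon$ therefore costs $O(\log\log(1/\epsilon))$ evaluations on every such problem, with no assumption of second-order sufficiency, isolated solutions or an error bound. The implied constant depends on the problem, and we prove that no deterministic method can improve the order of this bound or make the constant uniform. We also show how to make the limit a local minimizer, and we extend the results to inequality constraints without any constraint qualification.
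\end{abstract}

\section{Introduction}

We study how fast a second-order critical point of a smooth nonlinear program can be computed when the solutions may be degenerate. Such points are the targets in tensor decomposition \cite{GHJY} and in low-rank approaches to semidefinite programming \cite{BM,BVB}. Degeneracy arises naturally in these models: symmetries produce continua of solutions, and overestimating a rank can produce directions in which the objective grows more slowly than any quadratic.

Searches along directions of negative curvature go back to \cite{McC,MS,Gold}. Goldfarb, Mu, Wright and Zhou \cite{GMWZ} carried them over to equality constraints, and proved that the generalized gradient and the negative part of the generalized Hessian tend to zero. Their theorem asserts neither a rate nor convergence of the iterates. Stronger guarantees of three kinds are now available for related methods. First, there are worst-case bounds that are polynomial in $1/\epsilon$, such as $O(\epsilon^{-3/2})$ for cubic regularization on manifolds \cite{ABBC}; see also \cite{BAC,DO,GL}. Second, for analytic and subanalytic data the \L ojasiewicz inequality yields convergence of the iterates \cite{AMA,AB,ZWL}, at rates that become sublinear once the problem is degenerate enough. Third, fast rates are known under restrictions on the solution set. Superlinear convergence holds under a local error bound \cite{YZS,RB}, or, for stabilized sequential quadratic programming, under second-order sufficiency or noncriticality of a multiplier \cite{Wright,IS}. Nearly linear convergence holds under fourth-order growth together with a constant-rank condition \cite{DDJ}.

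We obtain \emph{R-quadratic convergence on the whole subanalytic class, from any feasible starting point, with no restriction on the degeneracy of the solutions}. To our knowledge no earlier minimization method has this guarantee. The idea is to add a small generic regularizer to the objective. The critical points of the regularized problem lie on finitely many curves, each analytic in a fractional power $t$ of the regularization parameter. Along a curve the basin of Newton's method may shrink, but only like a fixed power of $t$. Extrapolation of a fixed, sufficiently high order can thus pass from $t$ to $t^2$ and land inside the basin. The negative curvature method brings the iterate close to a curve of local minimizers, and an acceptance test makes it unnecessary to know any of the exponents.

Several ingredients come from elsewhere. Generic regularization is the device behind probability-one homotopies \cite{CMY}, and extrapolation along penalty paths is classical \cite{FM}. The closest earlier work is the power series endgame of Morgan, Sommese and Wampler \cite{MSW}, which computes a singular endpoint of an analytic homotopy path by fitting a series in a fractional power of the parameter. Fractional reparametrizations have also been used for degenerate central paths \cite{SWM,BMN}. Deflation \cite{LVZ} restores local quadratic convergence at isolated singular roots of polynomial systems, using higher derivatives and rank decisions. What we add is a global method for minimization that uses two derivatives only, a proof that it squares the path parameter at bounded cost while preserving the second-order condition, and a matching lower bound. The results are asymptotic and assume exact arithmetic. We do not bound the time before the quadratic phase begins, and we make no claim about practical performance.

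\paragraph{Organization.} Section \ref{sec:prelim} gives the assumptions, the theorem of \cite{GMWZ} and some examples. Section \ref{sec:eq} presents the method and the main theorem, and then treats local minimizers, the lower bound and general constraints. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Consider the problem
\begin{equation}\label{eq:P}
\text{minimize}\quad f(x)\qquad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m,
\end{equation}
with feasible set $\Omega\subset\R^n$ and a given point $x_0\in\Omega$. We allow $m=0$. Throughout, $f$ and the $c_i$ are twice differentiable on $\R^n$ with locally Lipschitz Hessians. An \emph{evaluation} returns their values, gradients and Hessians at one point. We write $\nabla c=[\nabla c_1,\dots,\nabla c_m]$. As in \cite{GMWZ}, we can compute a point $\Pi_\Omega(y)$ of $\Omega$ nearest to $y$. It satisfies
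\begin{equation}\label{eq:proj}
\norm{\Pi_\Omega(y)-x}\le 2\norm{y-x}\qquad\text{for all }x\in\Omega.
\end{equation}

\begin{definition}[Generalized Gradient and Hessian \cite{GMWZ}]
Suppose that $\nabla c(x)$ has full column rank (LICQ), and let $P_x$ be the orthogonal projector onto the tangent space $\ker\nabla c(x)^\top$. For an objective $g$, put $\lambda^g=(\nabla c^\top\nabla c)^{-1}\nabla c^\top\nabla g$ and
\[
\G^g(x)=\nabla g(x)-\nabla c(x)\lambda^g(x),\qquad
\Hs^g(x)=P_x\Big(\nabla^2g(x)-\sum_i\lambda^g_i(x)\nabla^2c_i(x)\Big)P_x .
\]
The superscript is omitted when $g=f$. A point $x\in\Omega$ is second-order critical if $\G(x)=0$ and $\Hs(x)\succeq0$.
\end{definition}

\begin{assumption}\label{as:1}
The gradients and Hessians of $f$ and the $c_i$ are bounded and Lipschitz on the convex hull of $\Omega$. Moreover, $\inf_\Omega\sigma_{\min}(\nabla c)>0$ and $\inf_\Omega f>-\infty$.
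\end{assumption}

This is the hypothesis of \cite{GMWZ}, with two things that their proof uses made explicit: the bounds hold on segments between feasible points, and $f$ is bounded below. By the \emph{negative curvature method} we mean their Algorithm 1, with $\operatorname{sign}(0)=1$. All we need to know about it is their main result.

\begin{theorem}[{\cite[Theorem 3]{GMWZ}}]\label{thm:old}
Under Assumption \ref{as:1}, the negative curvature method generates points $x_k\in\Omega$ with nonincreasing objective values such that $\G(x_k)\to0$ and $\min\{\lambda_{\min}(\Hs(x_k)),0\}\to0$.
\end{theorem}

Our rate requires one further assumption. A function is \emph{subanalytic} if its graph is a subanalytic set. Real-analytic functions and semialgebraic functions, such as piecewise polynomials, are examples.

\begin{assumption}\label{as:2}
The functions $f$ and $c_i$ are subanalytic, and $\{x\in\Omega: f(x)\le f(x_0)+1\}$ is bounded.
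\end{assumption}

Both assumptions hold for every polynomial objective on a sphere, a product of spheres, or the set of matrices with orthonormal columns. Two examples follow.

\paragraph{Tensor problems.} Let $f(x)=\sum_{i=1}^r\langle v_i,x\rangle^4$ on the unit sphere, with orthonormal $v_i$ and $r<n$. Then $\Hs$ vanishes at every minimizer. Already for $f=x_1^4$ on the circle, the negative curvature method is slow. At a small angle $\theta_k>0$ from a minimizer there is no negative curvature, and its step gives $\theta_k\ge\theta_{k+1}\ge\theta_k-O(\theta_k^3)$. Hence $\theta_k$ decays no faster than $k^{-1/2}$.

\paragraph{Semidefinite programming.} The Burer--Monteiro form \cite{BM} of the max-cut relaxation minimizes $\operatorname{Tr}(L^\top CL)$ over matrices $L$ with unit rows. Our results apply to every cost matrix $C$ and every number of columns, whether or not the relaxation has a unique or strictly complementary solution.

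\section{Equality-Constrained Problem}\label{sec:eq}

We first describe the critical points of a regularized problem and a step that follows them. We then combine this step with the negative curvature method.

\subsection{Regularized critical curves}

For an \emph{anchor} $a\in\R^n$ let $\psi(x)=\sqrt{1+\norm{x-a}^2}$. Then $\norm{\nabla\psi}\le1$, $0\prec\nabla^2\psi\preceq I$, and the third derivative of $\psi$ is bounded. For $\mu\in[0,1]$ define
\begin{equation}\label{eq:F}
F_\mu=\varphi_0+\mu\varphi_1+\mu^2\psi .
\end{equation}
For problem \eqref{eq:P} we take $(\varphi_0,\varphi_1)=(f,0)$. The middle term is used only in Section \ref{sec:general}.

Write $\lambda_\mu,\G_\mu,\Hs_\mu$ for $\lambda^g,\G^g,\Hs^g$ with $g=F_\mu$, and put $z_\mu(x)=(x,\lambda_\mu(x))$. The Lagrange system and its Jacobian are
\[
\Phi_\mu(x,\lambda)=\begin{pmatrix}\nabla F_\mu(x)-\nabla c(x)\lambda\\ c(x)\end{pmatrix},\qquad
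J_\mu(x,\lambda)=\begin{pmatrix}\nabla^2F_\mu-\sum_i\lambda_i\nabla^2c_i&-\nabla c\\ \nabla c^\top&0\end{pmatrix}.
\]
For $x\in\Omega$ we have $\Phi_\mu(z_\mu(x))=(\G_\mu(x),0)$, and every zero of $\Phi_\mu$ has the form $z_\mu(x)$ with $x\in\Omega$. A \emph{Newton step for $\Phi_\mu$} maps $z$ to $z-J_\mu(z)^{-1}\Phi_\mu(z)$.

The next lemma describes the zeros of $\Phi_\mu$ for small $\mu$.

\begin{lemma}\label{lem:curves}
Let $\varphi_0,\varphi_1$ and the $c_i$ be subanalytic with locally Lipschitz Hessians, and let LICQ hold on $\Omega$. Fix $R\ge\norm{x_0}$ and put $K=\{x\in\Omega:\norm x\le R+1\}$. There is a nowhere dense set $Z\subset\R^n$ of measure zero with the following property. For each $a\notin Z$ there are integers $w,N\ge1$, a number $\bar t\in(0,1)$, and finitely many curves $\zeta$ in $\R^{n+m}$, real analytic on a neighborhood of $[0,\bar t]$, such that for $0<t\le\bar t$ and $\mu=t^w$:
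\begin{description}
\item[(a)] if $x\in K$ and $\norm{\G_\mu(x)}\le t^N$, then $J_\mu(z_\mu(x))$ is invertible and $\norm{J_\mu(z_\mu(x))^{-1}}\le t^{-N}$;
\item[(b)] the zeros $(x,\lambda)$ of $\Phi_\mu$ with $x\in K$ are exactly the points $\zeta(t)$.
\end{description}
\end{lemma}
\begin{proof}
The proof is in Section \ref{app:curves}.
\end{proof}

We denote the $x$-component of a curve $\zeta$ by $\xi$.

\subsection{Extrapolated negative curvature method}

Fix for the moment an anchor $a$, an integer $w\ge1$ and an order $p\ge4$.

\begin{definition}
A point $x\in\Omega$ is $t$-accurate if $\norm{\G_{t^w}(x)}\le t^p$ and $\Hs_{t^w}(x)\succeq-t^pI$.
\end{definition}

Algorithm \ref{alg:step} tries to turn a $t$-accurate point into a $t^2$-accurate one. It samples the nearby curve at $p+1$ closely spaced parameters, extrapolates, and corrects. Its result is undefined if it meets a singular Jacobian.

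\begin{algorithm}[h]
\caption{Extrapolation Step}\label{alg:step}
\begin{algorithmic}[1]
\Require $x\in\Omega$, $0<t\le 2^{-p}$, and the parameters $p,w,a$
\State $\ell\gets\lceil\log_2(2p^2)\rceil$
\For{$i=0,\dots,p$}
\State $\tau_i\gets t+it^p$
\State $z_i\gets$ the result of $\ell$ Newton steps for $\Phi_{\tau_i^w}$, started at $z_{t^w}(x)$
\EndFor
\State $\hat z\gets$ the value at $t^2$ of the polynomial of degree at most $p$ through the points $(\tau_i,z_i)$
\State $(y,\lambda)\gets$ the result of $\ell$ Newton steps for $\Phi_{t^{2w}}$, started at $\hat z$
\State \Return $x^+=\Pi_\Omega(y)$
\end{algorithmic}
\end{algorithm}

Suitable parameters are not known in advance, so Algorithm \ref{alg:main} works in rounds and changes them whenever a step is rejected. A \emph{schedule} is a sequence $(w_j,a_j)_{j\ge4}$ of integers $1\le w_j<j$ and anchors $a_j$. It is \emph{recurrent at $a$} if, for every $w\ge1$, the pair $(w,a)$ occurs infinitely often. An example is $a_j=a$ and $w_j=j-\lfloor\sqrt j\rfloor^2+1$.

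\begin{algorithm}[h]
\caption{Extrapolated Negative Curvature Method for Problem \eqref{eq:P}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\Omega$ and a schedule $(w_j,a_j)$
\State $k\gets0$, \ $\bar x\gets x_0$
\For{round $j=4,5,\dots$}
\State $(p,w,a,t)\gets(j,w_j,a_j,2^{-j})$
\State run the negative curvature method on $F_{t^w}$ from $\bar x$ until it finds a $t$-accurate point $x$\label{line:start}
\Loop
\State $k\gets k+1$, \ $(x_k,t_k)\gets(x,t)$\label{line:record}
\State $x^+\gets$ the result of Algorithm \ref{alg:step}
\If{$x^+$ is defined and $t^2$-accurate, and $\norm{x^+-x}\le\sqrt t$}\label{line:test}
\State $(x,t)\gets(x^+,t^2)$
\Else
\State end round $j$
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold. Let $x_k\in\Omega$ be the iterates of Algorithm \ref{alg:main}, and put $\lambda_k=\min\{\lambda_{\min}(\Hs(x_k)),0\}$.
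\begin{description}
\item[(a)] For every schedule, $\G(x_k)\to0$ and $\lambda_k\to0$.
\item[(b)] Let Assumption \ref{as:2} hold as well. There is a nowhere dense set $Z\subset\R^n$ of measure zero such that the following holds for every schedule that is recurrent at some $a\notin Z$. There are a second-order critical point $x^\star$ and constants $k_0,C,B$ such that
\begin{equation}\label{eq:rate}
\norm{x_k-x^\star}+\norm{\G(x_k)}+|\lambda_k|\le C\,2^{-2^{k-k_0}}\qquad(k\ge k_0).
\end{equation}
Each iteration after $k_0$ uses at most $B$ evaluations, $B$ linear solves of order $n+m$, one projection and one eigenvalue computation. In particular, the left side of \eqref{eq:rate} is at most $\epsilon$ after $O(\log\log(1/\epsilon))$ evaluations, as $\epsilon\to0$.
\end{description}
\end{theorem}

\begin{remark}
A single Gaussian anchor avoids $Z$ with probability one. Alternatively, one schedule can be made recurrent at every rational point. Since $Z$ is nowhere dense, this gives one deterministic method for which (b) holds on every problem satisfying the two assumptions.
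\end{remark}

The proof rests on the fact that, with the right $w$ and a large enough order, the step is never rejected.

\begin{lemma}\label{lem:step}
In the setting of Lemma \ref{lem:curves}, fix $a\notin Z$ and the corresponding $w$. There are constants $p_0$ and $C$ with the following property. Let $p\ge p_0$ and $0<t\le2^{-p}$, and let $x$ be $t$-accurate with $\norm x\le R$. Then Algorithm \ref{alg:step} returns a $t^2$-accurate point $x^+$ with $\norm{x^+-x}\le\sqrt t$. Moreover, for one of the curves of Lemma \ref{lem:curves},
\begin{equation}\label{eq:near}
\norm{x-\xi(0)}\le Ct,\qquad \norm{x^+-\xi(0)}\le Ct^2 .
\end{equation}
\end{lemma}

\begin{proof}
Constants denoted by $C$ may change from line to line, but do not depend on $p$, $t$ or $x$. We take $p_0\ge4N+4$. By enlarging $p_0$ we may assume that $t$ is smaller than any given positive constant; in particular $2t\le\bar t$.

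The set $\{z_\mu(x):x\in K,\ \mu\in[0,1]\}$ is compact. Let $M\ge1$ be a Lipschitz constant of every $J_\mu$, $\mu\in[0,1]$, on a ball containing the unit neighborhood of this set. The maps $\G_\mu$ and $\Hs_\mu$ are locally Lipschitz in $x$ and polynomial in $\mu$, so they are $C$-Lipschitz on $\{x\in\Omega:\norm x\le R+2\}$. By analyticity, every curve satisfies
\begin{equation}\label{eq:cauchy}
\|\zeta^{(i)}(s)\|\le i!\,C^i\qquad(i\ge1,\ 0\le s\le\bar t).
\end{equation}

We use two standard facts about Newton's method \cite{OR}. Let $z$ lie in the compact set above, with $\norm{J_\mu(z)^{-1}}\le\beta$ and $\beta\ge1$.
\begin{description}
\item[(N1)] If $\beta^2M\norm{\Phi_\mu(z)}\le1/2$, then $\Phi_\mu$ has a zero within distance $2\beta\norm{\Phi_\mu(z)}$ of $z$. This is Kantorovich's theorem.
\item[(N2)] If $\Phi_\mu(z)=0$ and $\beta M\norm{z'-z}\le\eta\le1/2$, then $\ell$ Newton steps from $z'$ are defined and end within distance $\eta^{2^\ell}$ of $z$. Indeed, $\norm{J_\mu(z')^{-1}}\le2\beta$, so one step turns an error $e$ into an error of at most $\beta Me^2$.
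\end{description}

\emph{Locating a curve.} Put $z=z_{t^w}(x)$. Since $\norm{\Phi_{t^w}(z)}\le t^p\le t^N$, Lemma \ref{lem:curves}(a) allows $\beta=t^{-N}$. As $Mt^{p-2N}\le1/2$, (N1) gives a zero within distance $2t^{p-N}\le1$ of $z$. Its $x$-component lies in $K$. By Lemma \ref{lem:curves}(b), one of the curves satisfies
\begin{equation}\label{eq:locate}
\norm{z-\zeta(t)}\le2t^{p-N}.
\end{equation}
Lemma \ref{lem:curves}(a) also gives $\norm{J_{s^w}(\zeta(s))^{-1}}\le s^{-N}$ for $0<s\le\bar t$.

\emph{Curvature along the curve.} Let $\theta(s)=\lambda_{\min}(\Hs_{s^w}(\xi(s)))$. If $\theta(s)<0$, a corresponding unit eigenvector $v$ is tangent to $\Omega$. The Hessian of the Lagrangian then maps $v$ to $\theta(s)v+\nabla c\,\nu$ for some $\nu\in\R^m$. Hence $J_{s^w}(\zeta(s))(v,\nu)=(\theta(s)v,0)$, and so $1\le s^{-N}|\theta(s)|$. Thus $\theta(s)\ge0$ if and only if $\theta(s)>-s^N$. Since $\theta$ is continuous, the set of such $s$ is both closed and open in $(0,\bar t]$. It contains $t$, because \eqref{eq:locate} gives $\theta(t)\ge-t^p-Ct^{p-N}>-t^N$. Therefore
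\begin{equation}\label{eq:psd}
\Hs_{s^w}(\xi(s))\succeq0\qquad(0<s\le\bar t).
\end{equation}

\emph{Sampling.} Since $pt\le1$, the nodes $\tau_i$ lie in $[t,2t]$, and
\[
\norm{z-\zeta(\tau_i)}\le2t^{p-N}+Cpt^p\le Ct^{p-N}.
\]
We have $CMt^{p-2N}\le t$, so (N2) applies with $\beta=t^{-N}$ and $\eta=t$. It gives $\norm{z_i-\zeta(\tau_i)}\le t^{2p^2}$.

\emph{Extrapolation.} The absolute values of the Lagrange basis polynomials at $t^2$ sum to at most
\[
\sum_{i=0}^p\frac{(2t)^p}{i!\,(p-i)!\,t^{p^2}}\le(4t)^pt^{-p^2}\le t^{-p^2}.
\]
The sampling errors therefore change $\hat z$ by at most $t^{p^2}$. By \eqref{eq:cauchy} and the interpolation remainder formula, the error with exact samples is at most $(2Ct)^{p+1}$. This is at most $t^{p/2}$ once $2C\sqrt t\le1$. Hence $\norm{\hat z-\zeta(t^2)}\le2t^{p/2}$.

\emph{Correction.} Since $p/2\ge2N+2$, we have $2Mt^{p/2-2N}\le t$. So (N2) applies at $\zeta(t^2)$ with $\beta=t^{-2N}$ and $\eta=t$. Together with \eqref{eq:proj}, it gives
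\begin{equation}\label{eq:final}
\norm{x^+-\xi(t^2)}\le2t^{2p^2}.
\end{equation}
At $\xi(t^2)$ the gradient $\G_{t^{2w}}$ vanishes and \eqref{eq:psd} holds. As $Ct^{2p^2}\le t^{2p}$, the point $x^+$ is $t^2$-accurate. Finally, \eqref{eq:near} follows from \eqref{eq:cauchy}, \eqref{eq:locate} and \eqref{eq:final}, and it implies $\norm{x^+-x}\le2Ct\le\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Each $F_\mu=f+\mu^2\psi$ satisfies Assumption \ref{as:1}, so line \ref{line:start} terminates by Theorem \ref{thm:old}. The sequence $x_k$ is therefore infinite. In round $j$ we have $t_k\le2^{-j}$, and every accepted step squares $t_k$. Hence $t_k\to0$. The maps $g\mapsto\G^g$ and $g\mapsto\Hs^g$ are linear, and by Assumption \ref{as:1} both $\G^\psi$ and $\Hs^\psi$ are bounded on $\Omega$, uniformly in $a$. Since $x_k$ is $t_k$-accurate,
\begin{equation}\label{eq:res}
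\norm{\G(x_k)}+|\lambda_k|\le2t_k^p+Ct_k^{2w}\le(C+2)t_k^2\to0 .
\end{equation}

(b) Because $\sqrt{t_k}\le1/4$, the accepted steps that follow $x_k$ in its round have total length at most
\begin{equation}\label{eq:length}
t_k^{1/2}+t_k+t_k^2+\dots\le2\sqrt{t_k}<1 .
\end{equation}
Let $R=1+\max\{\norm x:x\in\Omega,\ f(x)\le f(x_0)+1\}$, and take $Z$ from Lemma \ref{lem:curves}. Let the schedule be recurrent at $a\notin Z$, and let $w$ be the corresponding integer.

Suppose that every round ends. Then there are arbitrarily late rounds $j$ with $(w_j,a_j)=(w,a)$. The first iterate $x$ of such a round satisfies $F_\mu(x)\le F_\mu(\bar x)$ with $\mu=2^{-jw}$, so
\begin{equation}\label{eq:level}
f(x)\le f(\bar x)+\mu^2\psi(\bar x)\le f(x_0)+1
\end{equation}
for large $j$. By \eqref{eq:length}, all iterates of that round have norm at most $R$. If also $j\ge p_0$, Lemma \ref{lem:step} shows that every step of the round is accepted, which is a contradiction.

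Thus some round $j$ never ends. Let $x_{k_0}$ be its first iterate, so that $t_k=2^{-j2^{k-k_0}}$ for $k\ge k_0$. By \eqref{eq:length}, $x_k$ converges to a point $x^\star\in\Omega$ with $\norm{x_k-x^\star}\le2\sqrt{t_k}$. With \eqref{eq:res} this proves \eqref{eq:rate}, and $x^\star$ is second-order critical by continuity. Each iteration of this round consists of $(j+2)\lceil\log_2(2j^2)\rceil$ Newton steps, one interpolation, one projection and one test. This gives $B$.
\end{proof}

\begin{remark}
Worst-case guarantees need not be given up. One can alternate evaluations between Algorithm \ref{alg:main} and a method such as that of \cite{ABBC}, and stop when either meets the tolerances on $\G$ and $\Hs$. The cost is at most twice the smaller of the two costs.
\end{remark}

\subsection{Convergence to a local minimizer}\label{sec:min}

A degenerate second-order critical point may be a saddle. One more function value and one more projection per iteration exclude such limits. We use dense probing, as in the covering step of direct search \cite{ABB}. What has to be shown is that the probes interrupt the quadratic phase only finitely often.

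Let $u_1,u_2,\dots$ be dense in the unit ball of $\R^n$. After line \ref{line:record}, compute $y_k=\Pi_\Omega(x_k+u_k)$. If $f(y_k)<f(x_k)-\sqrt{t_k}$, replace $\bar x$ by whichever of $\bar x$ and $y_k$ has the smaller objective value, and end the round.

\begin{theorem}\label{thm:min}
With these probes, Theorem \ref{thm:main} remains valid apart from the additional projection. In part (b), moreover, $f(y)\ge f(x^\star)$ for all $y\in\Omega$ with $\norm{y-x^\star}\le1$.
\end{theorem}

\begin{proof}
Part (a) is unchanged. For (b), let $b_j$ be the value of $f(\bar x)$ at the start of round $j$. Since $b_j\le f(x_0)$, the point $\bar x$ stays in a bounded set. Suppose that every round ends, and let $b_\infty$ be the limit of the nonincreasing sequence $b_j$.

As before, no step is rejected in a sufficiently late round with $(w_j,a_j)=(w,a)$. Such a round must therefore end with a probe, say at $x_k$. By \eqref{eq:near}, $|f(x_k)-v_j|\le Ct_k$ for some $v_j$ in the finite set of values $f(\xi(0))$. For large $j$,
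\[
b_\infty\le f(y_k)<f(x_k)-\sqrt{t_k}<v_j .
\]
On the other hand, \eqref{eq:length} and \eqref{eq:level} give $v_j\le b_j+o(1)$. Along these rounds, $v_j$ thus tends to $b_\infty$ while remaining strictly larger. This is impossible in a finite set.

Hence some round never ends, and \eqref{eq:rate} follows as before. In that round $f(y_k)\ge f(x_k)-\sqrt{t_k}$ for every $k$. Given $y\in\Omega$ with $\norm{y-x^\star}\le1$, choose a subsequence with $u_k\to y-x^\star$. Along it $y_k\to y$ by \eqref{eq:proj}, and so $f(y)\ge f(x^\star)$.
\end{proof}

The wait for a successful probe can be exponentially long in $n$, so Theorem \ref{thm:min} does not conflict with the hardness results for local minimization in \cite{MK,AG}.

\subsection{Sharpness of the rate}

Counted per evaluation, the order of convergence in Theorem \ref{thm:main} is at least $2^{1/B}$. This exceeds one on every problem, but it depends on the problem. The next result shows that the dependence cannot be removed, even in one variable.

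\begin{theorem}\label{thm:lower}
Let $\omega>1$. Consider any deterministic method that chooses points $y_1,y_2,\ldots\in\R$, each as a function of the values of $f,f',f''$ at the earlier points. There are a function $f$ satisfying Assumptions \ref{as:1} and \ref{as:2} with $\Omega=\R$, having a unique critical point $x^\star$, and a constant $A$ such that
\[
\min\{|f'(y_k)|,\ |y_k-x^\star|\}\ge\exp(-A\omega^k)\qquad\text{for all }k\ge1 .
\]
\end{theorem}
\begin{proof}
The proof is in Section \ref{app:lower}.
\end{proof}

On this function the method needs at least $(\log\log(1/\epsilon))/\log\omega-O(1)$ evaluations to reach accuracy $\epsilon$, and $1/\log\omega$ is arbitrarily large. So the order $\log\log(1/\epsilon)$ in Theorem \ref{thm:main} is optimal, and $B$ cannot be bounded in terms of $n$ alone.

\subsection{Extension to general constrained problems}\label{sec:general}

A better treatment of inequalities than squared slack variables was left as future work in \cite{GMWZ}. Consider
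\begin{equation}\label{eq:NLP}
\text{minimize}\quad f(x)\qquad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I),
\end{equation}
with finitely many constraints, a feasible point $x_0$, and no constraint qualification. The function
\[
V(x)=\tfrac12\sum_{i\in\mathcal E}c_i(x)^2+\tfrac13\sum_{i\in\mathcal I}\max\{c_i(x),0\}^3
\]
has a locally Lipschitz Hessian. Run Algorithm \ref{alg:main} with $\Omega=\R^n$ and $(\varphi_0,\varphi_1)=(V,f)$ in \eqref{eq:F}, and add the condition $V(x^+)\le t$ to line \ref{line:test}. No projection is needed. With $\mu_k=t_k^w$, define multipliers
\[
\nu_{k,i}=c_i(x_k)/\mu_k\quad(i\in\mathcal E),\qquad \nu_{k,i}=\max\{c_i(x_k),0\}^2/\mu_k\ge0\quad(i\in\mathcal I),
\]
and let $\mathcal L_k=f+\sum_i\nu_{k,i}c_i$.

\begin{theorem}\label{thm:general}
Let $f$ and the $c_i$ be subanalytic with locally Lipschitz Hessians. Suppose that $f$ is bounded below on $\R^n$ and that $\{x:f(x)\le f(x_0)+1,\ V(x)\le1\}$ is bounded. There is a nowhere dense set $Z$ of measure zero such that the following holds for every schedule that is recurrent at some $a\notin Z$.

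Some round never ends. Hence $t_{k+1}=t_k^2$ for large $k$, at a bounded cost per iteration. The iterates converge to a feasible point $x^\star$. Let $\mathcal A=\{i:c_i(x^\star)=0\}$. For large $k$ we have $\nu_{k,i}=0$ for $i\notin\mathcal A$, and
\begin{equation}\label{eq:akkt}
\norm{x_k-x^\star}\le2\sqrt{t_k},\qquad\norm{\nabla\mathcal L_k(x_k)}\le2t_k,\qquad v^\top\nabla^2\mathcal L_k(x_k)v\ge-2t_k\norm v^2
\end{equation}
for every $v$ orthogonal to $\{\nabla c_i(x_k):i\in\mathcal A\}$.

If nearest feasible points can be computed and are used for the probes of Section \ref{sec:min}, then in addition $x^\star$ is a local minimizer of \eqref{eq:NLP}.
\end{theorem}

\begin{proof}
For $\mu>0$ the function $F_\mu$ is coercive. The iterates of the negative curvature method stay in a compact sublevel set, and its trial steps are bounded in terms of the gradient and Hessian there. Multiplying $F_\mu$ by a smooth cutoff equal to one on a large enough ball therefore leaves the run unchanged, and makes Assumption \ref{as:1} hold. So line \ref{line:start} terminates.

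Let $R-1$ bound the norms of the points of the bounded set in the statement. The function $V$ is subanalytic, so Lemma \ref{lem:curves} supplies $Z$ and, for $a\notin Z$, the integer $w$. Consider a late round with $(w_j,a_j)=(w,a)$. Since $V(\bar x)=0$, its first iterate satisfies
\[
V(x)+\mu f(x)\le\mu f(\bar x)+\mu^2\psi(\bar x).
\]
Thus $f(x)\le f(\bar x)+C\mu$ and $V(x)\le C\mu$. By \eqref{eq:length}, all iterates of the round have norm at most $R$, and Lemma \ref{lem:step} applies to them.

Each iterate of the round, with its parameter $t$, satisfies $V(x)\le C\sqrt t$. For the first iterate this was just shown, and for the others it is the added test. By \eqref{eq:near}, $V(\xi(0))\le C\sqrt t$. There are only finitely many curves, so $V(\xi(0))=0$ when $j$ is large. Then \eqref{eq:near} gives $V(x^+)\le Ct^2\le t$. Every step is accepted, and it follows as before that some round never ends.

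In the last round, \eqref{eq:length} gives convergence and the first bound in \eqref{eq:akkt}. The added test gives $V(x^\star)=0$. For $i\notin\mathcal A$ and large $k$ we have $c_i(x_k)<0$, so $\nu_{k,i}=0$. At $x_k$, with $\mu=\mu_k$,
\[
\mu^{-1}\nabla F_\mu=\nabla\mathcal L_k+\mu\nabla\psi,\qquad
\mu^{-1}\nabla^2F_\mu=\nabla^2\mathcal L_k+\mu\nabla^2\psi+\sum_{i\in\mathcal A}\gamma_i\nabla c_i\nabla c_i^\top
\]
for some $\gamma_i\ge0$. Since $x_k$ is $t_k$-accurate and $1\le w<p$, the remaining two bounds hold with $t_k^{p-w}+t_k^w\le2t_k$.

With probes, $\bar x$ stays feasible, and the proof of Theorem \ref{thm:min} applies with $f(x)\le f(\bar x)+C\mu$ in place of \eqref{eq:level}.
\end{proof}

\begin{remark}
The conditions \eqref{eq:akkt} are sequential second-order conditions of the kind introduced in \cite{AHRS}. If the active gradients at $x^\star$ happen to be linearly independent, then the multipliers and the subspaces in \eqref{eq:akkt} converge. In that case $x^\star$ is a KKT point at which the Hessian of the Lagrangian is positive semidefinite on the null space of the active gradients. Strict complementarity is not needed.
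\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:curves}}\label{app:curves}

Call a set \emph{definable} if it is globally subanalytic, and a map definable if its graph is. We use the following standard facts.

\begin{proposition}[\cite{vdD,vdDM}]\label{prop:tame}
\leavevmode
\begin{description}
\item[(i)] Semialgebraic sets and bounded subanalytic sets are definable. So is every set described from definable sets by a first-order formula.
\item[(ii)] A definable subset of $\R$ is a finite union of points and intervals. A definable subset of $\R^n$ with empty interior is nowhere dense.
\item[(iii)] If a definable set $S\subset(0,1)\times\R^d$ has finite fibers over $(0,1)$, then its part over some interval $(0,\bar\mu)$ is a finite union of graphs of definable maps on $(0,\bar\mu)$.
\item[(iv)] If $g:(0,\bar\mu)\to\R$ is definable and bounded, then for some integer $w\ge1$ the function $g(t^w)$ agrees, for small $t>0$, with a function that is analytic near $0$.
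\end{description}
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
By (i), the restrictions of $\varphi_0,\varphi_1,c_i$ and of their first two derivatives to any ball are definable. The function $\psi$ is semialgebraic in $(x,a)$. Hence
\[
\chi(a,\mu)=\min_{x\in K}\Big\{\norm{\G_\mu(x)}+\sigma_{\min}\big(J_\mu(z_\mu(x))\big)\Big\}
\]
is definable on $\R^n\times(0,1]$. Since $K$ is compact, $\chi(a,\mu)>0$ exactly when $J_\mu$ is invertible at every zero of $\Phi_\mu$ with $x\in K$.

Fix $\mu>0$ and regard $\Phi_\mu$ as a $C^1$ map of $(x,\lambda,a)$. Its derivative in $a$ is $(-\mu^2\nabla^2\psi,0)$, and $\nabla^2\psi$ is invertible. At a zero, the derivative of the second block in $x$ is onto, by LICQ. So the full derivative is onto at every zero, and the zero set is a $C^1$ manifold of dimension $n$. Its projection to $a\in\R^n$ is a $C^1$ map between manifolds of equal dimension, so Sard's theorem applies. The regular points of this projection are the zeros at which $J_\mu$ is invertible. Hence $\chi(a,\mu)>0$ for almost every $a$.

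It follows that almost every $a$ satisfies $\chi(a,1/i)>0$ for all integers $i\ge1$. By (ii), such an $a$ satisfies $\chi(a,\mu)>0$ for all small $\mu>0$. Let $Z$ be the set of anchors that lack this last property. It is definable and has measure zero, so it is nowhere dense by (ii).

Fix $a\notin Z$. For small $\mu$, the zeros of $\Phi_\mu$ with $x\in K$ form a compact set, bounded uniformly in $\mu$. They are isolated because $J_\mu$ is invertible there, so they are finite in number. By (iii), for small $\mu$ they are the values of finitely many bounded definable maps of $\mu$. Apply (iv) to the coordinates of these maps and to $\chi(a,\cdot)$, and let $w$ be a common multiple of the resulting integers. This gives the curves $\zeta$ and part (b).

The function $\chi(a,t^w)$ extends analytically to $t=0$ and is positive for small $t>0$. Hence $\chi(a,t^w)\ge2t^N$ on $(0,\bar t]$ for some $N\ge1$, after shrinking $\bar t$. If $x\in K$ and $\norm{\G_\mu(x)}\le t^N$, the definition of $\chi$ now gives $\sigma_{\min}(J_\mu(z_\mu(x)))\ge t^N$. This is part (a).
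\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

As in the lower bounds of Brent, Winograd and Wolfe for root finding \cite{BWW}, we move the solution by analytic perturbations that preserve all earlier answers. Here the perturbations are analytic in a $w$-th root of the distance to the solution, and a large $w$ forces the order of convergence toward one.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose an odd integer $w\ge3$ such that
\begin{equation}\label{eq:w}
\frac1\omega+\frac3{w(\omega-1)}<1 .
\end{equation}

\emph{A family of objectives.} Let $\mathcal P$ consist of the functions $P$ that are holomorphic on the strip $|\operatorname{Im}u|<\pi/4$, real on $\R$, bounded in modulus by $\kappa$, and satisfy $P(u)=P(0)+O(u^{w+1})$ at $0$. For $P\in\mathcal P$ the function $b(u)=1+P'(u)/(wu^{w-1})$ is holomorphic on the strip. By Cauchy's estimate and the maximum principle on $|u|\le1/2$, we can fix $\kappa=\kappa(w)\in(0,1]$ so that $|b-1|\le1/2$ for $|\operatorname{Im}u|\le1/2$. Every derivative of $1/b$ is then bounded on $\R$.

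Put $X(u)=u^w+P(u)$. Since $X'(u)=wu^{w-1}b(u)$, the map $X$ is an increasing homeomorphism of $\R$, and
\begin{equation}\label{eq:X}
\tfrac12|u|^w\le|X(u)-X(0)|\le\tfrac32|u|^w .
\end{equation}
Define $f=f_P$ by $f(X(u))=\Gamma(u^w)$, where $\Gamma(r)=(1+r^4)^{1/4}$. The graph of $f$ is the image of a proper analytic map, so $f$ is subanalytic. It is also coercive.

For $u\ne0$, differentiation in $x$ is the operator $(wu^{w-1}b)^{-1}\,d/du$. Near $u=0$, the function $\Gamma(u^w)-1$ is $u^{4w}$ times an analytic function. Hence $f^{(i)}(X(u))$ is $u^{(4-i)w}$ times an analytic function for $i=1,2,3$, and $f$ is $C^3$. These three derivatives are also bounded for $|u|\ge1$, because $\Gamma',\Gamma'',\Gamma'''$, the function $1/b$ and its derivatives are bounded. So Assumptions \ref{as:1} and \ref{as:2} hold. Finally,
\begin{equation}\label{eq:fprime}
|f'(X(u))|=|\Gamma'(u^w)|/b(u)\ge\tfrac13\min\{1,|u|^{3w}\},
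\end{equation}
and $x^\star=X(0)$ is the only critical point.

\emph{Answering the queries.} We construct $P_k\in\mathcal P$, starting from $P_0=0$, and write $X_k=u^w+P_k$. Query $y_k$ is answered using $f_{P_k}$, and we put $u_k=X_k^{-1}(y_k)$ and $v_k=\tanh u_k$.

Suppose that the first $k-1$ queries have been answered and that $v_1,\dots,v_{k-1}\ne0$. The answers determine $y_k$. Let $\rho_{k-1}=\min\{1,|v_1|,\dots,|v_{k-1}|\}$ and $D(v)=\prod_{i<k}(1-v/v_i)^3$. Let $T$ be the Taylor polynomial of degree $w$ of $1/D$ at $0$, and put $Q_k=DT$. Then $Q_k(v)=1+O(v^{w+1})$, and $Q_k$ vanishes at least three times at each $v_i$ with $i<k$.

The coefficients of $1/D$ are dominated in modulus by those of $(1-v/\rho_{k-1})^{-3(k-1)}$, and $\binom{3(k-1)+w}{w}\le(3k)^w$. Therefore
\[
\max_{|v|\le1}|Q_k(v)|\le B_k:=\Big(\frac{3k}{\rho_{k-1}}\Big)^w\prod_{i<k}\Big(\frac2{|v_i|}\Big)^3 .
\]
Set $\delta_k=\kappa2^{-k}/B_k$ and
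\[
P_k(u)=P_{k-1}(u)\pm\delta_kQ_k(\tanh u).
\]
Since $Q_k(0)=1$, one of the two signs gives $|y_k-X_k(0)|\ge\delta_k$, and we choose that sign. Because $|\tanh u|\le1$ on the strip, $P_k\in\mathcal P$. By \eqref{eq:X}, $|u_k|^w\ge\delta_k/2$, so
\begin{equation}\label{eq:v}
|v_k|\ge\tfrac12(\delta_k/2)^{1/w}>0 .
\end{equation}

The functions $P_k$ converge uniformly on the strip to some $P\in\mathcal P$. The difference $P-P_k$ and its first two derivatives vanish at $u_k\ne0$. Hence $X(u_k)=y_k$, and $f_P$ has the same value and first two derivatives at $y_k$ as $f_{P_k}$. Applied to $f=f_P$, the method therefore chooses exactly the points $y_k$.

\emph{The rate.} Let $E_k=\log(1/\rho_k)$. By \eqref{eq:v} and the definition of $\delta_k$,
\[
E_k\le E_{k-1}+\frac3w\sum_{i<k}E_i+Ck,\qquad E_0=0,
\]
where $C$ depends only on $w$. If $E_i\le A_0\omega^i$ for all $i<k$, the right side is at most
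\[
A_0\omega^k\Big(\frac1\omega+\frac3{w(\omega-1)}\Big)+Ck .
\]
By \eqref{eq:w}, this is at most $A_0\omega^k$ for all $k\ge1$ when $A_0$ is large. By induction, $|u_k|\ge|v_k|\ge\exp(-A_0\omega^k)$ for all $k$. The theorem now follows from \eqref{eq:X} and \eqref{eq:fprime}.
\end{proof}

\end{document}
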